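# Hiding the Graph in Private Finite-Time Consensus over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact average consensus over a directed network whose graph is itself private. Each node knows only its neighbors, and an honest-but-curious adversary with unbounded computing power corrupts at most $\tau$ of the $m$ nodes. Strong connectivity and weak vertex-connectivity $\tau+1$ are known to suffice for hiding the inputs. We show that hiding the graph as well requires exactly one more condition, $m\ge 2\tau+1$. First, we present ATLAS, a finite-time algorithm that under these conditions reveals nothing about the inputs or the graph beyond the average. Second, we give a variant with an arbitrarily small statistical error that also hides the number of nodes and their identities. Finally, we prove that if $m\le 2\tau$, every algorithm leaks at least $1/2$ in total variation, even when every two nodes are joined by a link. No cryptographic assumption or trusted setup is used. We apply ATLAS to distributed systems of linear equations.

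## I. Introduction

Consider $m$ devices that hold private numbers $x_i\in[0,a)$ and wish to compute
$$\bar x=\frac1m\sum_i x_i \tag{1}$$
over a network of one-way links. Gade, Liu and Vaidya [1] solve this problem exactly and in finite time with an algorithm called TITAN, and use it to solve a horizontally partitioned linear system. Building on [2], they show that $\tau$ curious nodes learn nothing about the other inputs beyond $\bar x$, provided the graph is strongly connected and has weak vertex-connectivity at least $\tau+1$.

TITAN does not need to be told the graph, but it can disclose it. Its recovery phase floods node identifiers, and their arrival times reveal distances. On a directed ring, a single node can learn the whole network this way. In the supply-chain applications that motivate [1], who sends to whom may be as sensitive as the data. We therefore ask: *when can a directed network compute its average while hiding its graph as well?*

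For undirected networks, this is the subject of topology-hiding computation [3], [4]. It is possible on all connected graphs under computational assumptions [5]. It is impossible in general without them [3], and with half the nodes corrupted it can imply oblivious transfer [6]. Unconditional protocols against one corrupted node are known for cycles [7] and for broadcast on all 2-connected graphs [8]. Banoun, Boyle and Cohen [9] gave the first against several corrupted nodes for a non-degenerate class, the friendship graphs. In the control literature, Li *et al.* [10] design feedback that hinders topology inference while preserving consensus. To our knowledge, no unconditional protocol was known for general directed graphs, even for $\tau=1$.

One-way links add a specific difficulty. Weak connectivity provides no directed route around the adversary. Everything that leaves one part of the network may have to cross corrupted nodes, over links of which no honest node is aware.

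### Our Contributions:

*Algorithm:* We present ATLAS (**A**veraging with the **T**opology concea**L**ed from **A**dversarie**S**). It routes messages for all candidate graphs at once. Its masks are arranged to cancel for the true graph, although no node knows which graph that is.

*Convergence Results:* ATLAS computes the exact average in $O(MT)$ rounds, where $M$ bounds the identifiers and $T$ bounds the diameter.

*Privacy Results:* Under the graph conditions of [1] and $m\ge2\tau+1$, the adversary's view has the same distribution for all graphs and inputs consistent with its own data and $\bar x$. If the node set is also secret, the same holds up to any $\varepsilon>0$. The honest majority, which TITAN does not need, is necessary. These are feasibility results: communication is at least exponential when all graphs are candidates.

## II. Problem Formulation

The network is a directed graph $\mathbf G=(\mathcal V,\mathcal E)$ without loops, with $\mathcal V\subseteq\{1,\dots,M\}$ and $m=|\mathcal V|$. It belongs to a public family $\mathcal F$ of strongly connected graphs of diameter at most $T$. Node $i$ knows its identifier, its input and its neighbor sets $\mathcal N_i^{in},\mathcal N_i^{out}$.

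As in [1], links are synchronous and reliable, carry real numbers, and are read only by their endpoints. Nodes have independent private randomness. Their programs are Borel maps, defined for all possible incoming messages, and run for a fixed number of rounds. An algorithm is *exact* if, on every graph in $\mathcal F$, every node outputs $\bar x$ with probability one.

### A. Adversary Model and Privacy Definition

The adversary corrupts a fixed set $\mathcal A$ of at most $\tau$ nodes, where $\tau\ge1$. These nodes follow the protocol. The adversary's view consists of their initial data, their random choices and the messages they receive. The honest nodes are $\mathcal H=\mathcal V\setminus\mathcal A$.

**Definition 1.** An algorithm is *$\varepsilon$-hiding* on $\mathcal F$ if the following holds whenever $|\mathcal A|\le\tau$. Let $(\mathbf G,x)$ and $(\mathbf G',x')$ be instances with $\mathbf G,\mathbf G'\in\mathcal F$ and the same average, in which every node of $\mathcal A$ has the same input and neighbor sets. Then the two views are within total variation distance $\varepsilon$. For $\varepsilon=0$, the algorithm is *perfectly hiding*.

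Taking $\mathbf G=\mathbf G'$ and $\varepsilon=0$ gives the privacy notion for consensus in [1], [2].

### B. Notation and Preliminaries

The weak vertex-connectivity of $\mathbf G$ is the vertex-connectivity of its undirected version. We call $\mathbf G$ *admissible* if it is strongly connected, has weak vertex-connectivity at least $\tau+1$, and has at least $2\tau+1$ nodes. We write $[\cdot]$ for the indicator of a statement.

The group $\Gamma$ is either a finite abelian group or $\mathbb R/a\mathbb Z$. "Uniform" refers to Haar measure on a closed subgroup of $\Gamma^n$, or to its translate on a coset. An affine map is a continuous homomorphism plus a constant.

**Remark 1.** An affine map sends a uniform variable to a uniform variable on its image. Conditioned on its image, the variable is uniform on the corresponding fiber.

The *obfuscation step* of [1], [2] sends an independent uniform key $r_{ij}\in\Gamma$ on every link $(i,j)$. Node $i$ then sets
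$$t_i=\sum_{j\in\mathcal N_i^{in}}r_{ji}-\sum_{j\in\mathcal N_i^{out}}r_{ij},$$
so that $\sum_{i\in\mathcal V}t_i=0$.

**Lemma 1** ([1], [2])**.** *Let $\mathbf G$ be admissible, and fix the keys on links that touch $\mathcal A$, which may be empty. Then $(t_i)_{i\in\mathcal H}$ takes every value whose sum is $-\sum_{i\in\mathcal A}t_i$, and is uniform on that set.*

Indeed, changing one key moves an arbitrary amount between the ends of its link, and $\mathcal H$ induces a weakly connected graph.

## III. ATLAS – Topology-Hiding Average Consensus

Assume that all graphs in $\mathcal F$ are admissible. ATLAS has two steps. The labelling step gives each node a secret share of the name of the true graph. The recovery step uses these labels to compute the average. We first describe the two primitives from which the steps are built.

### The Walk-Sum Primitive

A *configuration* $c$ is a graph in $\mathcal F$, with node set $\mathcal V_c$, together with a possibly empty label at each node. The *state* $c_i$ of a node $i\in\mathcal V_c$ consists of its neighbor sets and its label. We set $c_i=\perp$ for $i\notin\mathcal V_c$.

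Let $\mathcal C$ be a public finite set of configurations that contains the true one, $s$. Node $i$ knows $s_i$ and holds a table $(y_{i,c})_{c\in\mathcal C}$ of elements of $\Gamma$. Walk-Sum delivers $\sum_{i\in\mathcal V}y_{i,s}$ to the node with a given identifier $v$, if that node exists.

Let $\mathcal C_v=\{d\in\mathcal C:v\in\mathcal V_d\}$. For each $d\in\mathcal C_v$, fix a closed walk in the graph of $d$ that starts at $v$, visits every node and has length at most $MT$. The *route* of $d$ follows this walk twice and then takes a last step from $v$ to an output register $\star$ inside $v$.

A step $e$ is specified by its route $d(e)$ and its position on that route. The preceding step is $e^-$. A step *exists* if its link is in $\mathcal E$, or if it is a last step and $v\in\mathcal V$. Let $\mathrm{Out}(i)$ and $\mathrm{In}(i)$ be the existing steps that leave and enter $i$. Define
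$$f_e(c)=\big[\,c_j=d(e)_j\text{ for every node }j\text{ that the route enters at step }e\text{ or later}\,\big].\tag{2}$$
For a last step, $f_e\equiv1$. A node will forward values only on routes with which its state agrees. So $f_e(c)$ says whether a value sent at step $e$ would reach $\star$ if $c$ were the true configuration.

The nodes first run one obfuscation step for each $c\in\mathcal C_v$, obtaining $t_{i,c}$. Node $i$ draws an independent uniform mask $\nu_e$ for each $e\in\mathrm{Out}(i)$ and computes the corrections
$$z_{i,c}=y_{i,c}+t_{i,c}-\sum_{e\in\mathrm{Out}(i)}f_e(c)\,\nu_e .\tag{3}$$
All routes then advance one position per round. At a step $e\in\mathrm{Out}(i)$ with $d=d(e)$, node $i$ sends
$$\mu_e=\nu_e+[d_i=s_i]\Big(\mu_{e^-}+[e\text{ is the first step of route }d\text{ that leaves }i]\;z_{i,d}\Big),\tag{4}$$
where $\mu_{e^-}=0$ at the start of a route. The output of $v$, denoted $\mathrm{out}$, is the sum of $\mu_e$ over all last steps.

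A *rival* is a configuration $c\in\mathcal C\setminus\{s\}$ with $c_i=s_i$ for all $i\in\mathcal H$. For example, adding a link between two corrupted nodes may produce a rival. We will see that rivals are the only source of leakage in Walk-Sum, and that they are harmless if their table entries are blinded.

### The Gate Primitive

Gate supplies the blinding. It multiplies two Shamir sharings [11], [12], one of them of a random secret, in the manner of conditional disclosure [13].

Let $\mathbb F$ be a finite field of characteristic $p>M$, and let $\mathbf K\in\mathcal F$ have node set $\mathcal V_{\mathbf K}$. In $\mathrm{Gate}(\mathbf K)$, each node $i\in\mathcal V$ has an input $q_i\in\mathbb F\cup\{*\}$.

1. For each $w\in\mathcal V_{\mathbf K}$, run an obfuscation step over $\mathbb F^2$, obtaining $t_{i,w}$.
2. If $q_i\ne*$, node $i$ draws uniform polynomials $\phi_i,\psi_i$ of degree at most $\tau$, subject to $\psi_i(0)=q_i$. It sets $u_{i,w}=(\phi_i(w),\psi_i(w))+t_{i,w}$. If $q_i=*$, it uses independent uniform pairs in place of $(\phi_i(w),\psi_i(w))$.
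3. For each $w$, take a fixed shortest-path tree of $\mathbf K$ directed towards $w$. Starting from the deepest level, each $i\in\mathcal V\cap\mathcal V_{\mathbf K}$ computes $S_{i,w}$, the sum of $u_{i,w}$ and the values received from its children. If $i\ne w$, it sends $S_{i,w}$ to its parent, provided that link is in $\mathcal E$.
4. Each $w\in\mathcal V\cap\mathcal V_{\mathbf K}$ outputs $g_w=\lambda_w\,S_{w,w}^{(1)}S_{w,w}^{(2)}$. Superscripts denote coordinates, and $\lambda_w=\prod_{j\in\mathcal V_{\mathbf K}\setminus\{w\}}j/(j-w)\neq0$. Other nodes output $0$.

We call the values $S_{i,w}$ with $i\ne w$ the *partial sums*, whether or not they are sent. Since $|\mathcal V_{\mathbf K}|\ge2\tau+1$, Lagrange interpolation gives
$$\sum_{w\in\mathcal V_{\mathbf K}}\lambda_wQ(w)=Q(0)\qquad\text{whenever }\deg Q\le2\tau.\tag{5}$$

### Labelling Step

Fix a prime $p>\max(M,|\mathcal F|)$ and an injection $\mathrm{ind}:\mathcal F\to\mathbb F_p$. Node $i$ draws a uniform polynomial $P_i$ over $\mathbb F_p$ of degree at most $\tau$ with $P_i(0)=0$. The label to be delivered to $v$ is
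$$\sigma_v=\mathrm{ind}(\mathbf G)+\sum_{i\in\mathcal V}P_i(v).$$

A *trial* for $v$ takes $\mathcal C=\mathcal F$, with empty labels, and starts from the tables
$$y_{i,\mathbf K}=P_i(v)+[i=v]\,\mathrm{ind}(\mathbf K).$$
Each node adds its outputs from certain gates to its table, and the nodes then run Walk-Sum over $\mathbb F$. Trials for all $v\in\{1,\dots,M\}$ run in parallel. There are two variants.

*Variant P (perfect).* Here all graphs in $\mathcal F$ have the same node set, and $\mathbb F=\mathbb F_p$. A trial uses two layers of gates.

- **(P1)** For each ordered pair of distinct graphs $(\mathbf K,\mathbf K')$, fix a node $j$ whose states in the two differ. Run $\mathrm{Gate}(\mathbf K)$ with $q_j=[\mathbf K_j=s_j]$ and all other inputs $0$. Add the outputs to entry $\mathbf K'$.
- **(P2)** For each $\mathbf K$, run $\mathrm{Gate}(\mathbf K)$ with $q_i=1$ if node $i$ computed a nonzero partial sum anywhere in (P1), and $q_i=0$ otherwise. Add the outputs to entry $\mathbf K$.

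In (P1), the gates routed on the true graph blind every false entry. The other gates may spoil the true entry, but they leave it intact if all partial sums happen to vanish. Layer (P2) makes every other trial fail in the same way.

The nodes run countably many independent trials in parallel, encoding each sequence of field elements as one real number. Node $v$ takes as its label the output with the largest limiting frequency.

*Variant S (statistical).* Here the node sets may differ, and $\mathbb F$ is an extension of $\mathbb F_p$ with $|\mathbb F|\ge M2^{\tau^2}/\varepsilon$. There is one trial for each $v$. For each $\mathbf K$, it runs $\mathrm{Gate}(\mathbf K)$ with $q_i=0$ if $\mathbf K_i=s_i$ and $q_i=*$ otherwise, and adds the outputs to entry $\mathbf K$.

> **Algorithm 1: ATLAS**
>
> **Labelling Step**
> 1. Run Variant P or Variant S. Node $i$ obtains its label $\sigma_i$.
>
> **Recovery Step**
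>
> 2. Let $\mathcal C$ consist of all pairs $(\mathbf K,P)$, where $\mathbf K\in\mathcal F$ and $P$ is a polynomial over $\mathbb F_p$ of degree at most $\tau$ with $P(0)=\mathrm{ind}(\mathbf K)$. In this configuration, node $i$ has label $P(i)$.
> 3. Node $i$ sets $y_{i,c}=x_i/|\mathcal V_c|\in\mathbb R/a\mathbb Z$.
> 4. For all $v$ in parallel, run Walk-Sum. Node $v$ returns its output, read in $[0,a)$.

### A. Results and Discussion

*Correctness Guarantee:* Both variants are exact.

**Theorem 1.** *If all graphs in $\mathcal F$ are admissible, then ATLAS is exact and terminates within $4MT+2T+4$ rounds.*

*Privacy Guarantee:* The same conditions hide the graph.

**Theorem 2.** *Let all graphs in $\mathcal F$ be admissible.*

1. *If they have the same node set, then ATLAS with Variant P is perfectly hiding.*
2. *For arbitrary node sets, ATLAS with Variant S is $\varepsilon$-hiding. For two instances on the same graph, the views are identically distributed.*
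3. *If $\tau=1$, the recovery step alone, with $\mathcal C=\mathcal F$, is exact and perfectly hiding for arbitrary node sets.*

*Necessity:* Neither of the two conditions involving $\tau$ can be dropped.

**Theorem 3.**

1. *If some graph in $\mathcal F$ is weakly disconnected by deleting at most $\tau$ nodes, then no exact algorithm is $\varepsilon$-hiding with $\varepsilon<1$.*
2. *If $4\le m\le2\tau$, there is a family of three strongly connected graphs on $\{1,\dots,m\}$, each of weak vertex-connectivity $m-1$, on which no exact algorithm is $\varepsilon$-hiding with $\varepsilon<1/2$.*

Part 1 is the known obstruction noted in [1]. Part 2 adapts the reduction to two-party OR from [6] to graphs of maximal weak connectivity. On these graphs, TITAN hides the inputs from any $m-2$ nodes. Together, the theorems answer our question.

**Corollary 1.** *Let $1\le\tau\le m-2$ and $1\le\kappa\le m-1$. Let $\mathcal F$ consist of all strongly connected graphs on $\{1,\dots,m\}$ with weak vertex-connectivity at least $\kappa$. An exact, perfectly hiding algorithm exists if and only if*
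$$\kappa\ge\tau+1\quad\text{and}\quad m\ge2\tau+1 .$$
*Otherwise, no exact algorithm is $\varepsilon$-hiding with $\varepsilon<1/2$.*

*Communication Costs:* We may take $p\le2\max(M,|\mathcal F|)$. Variant S sends $O(M^2T|\mathcal F|)$ field elements per link. Recovery sends $O(M^2T|\mathcal F|p^\tau)$ real numbers per link. Both costs are polynomial in $M$ and $|\mathcal F|$ for fixed $\tau$, but $|\mathcal F|$ can be $2^{\Theta(M^2)}$. Variant P relies on the unlimited precision of real messages. In both variants, the labels can be reused for any number of averages.

*Comparison with Relevant Literature:* An undirected graph is a directed graph with symmetric links. Theorem 2 therefore also extends the feasibility result of [8] from one corrupted node on 2-connected graphs to any minority of $\tau$ nodes on $(\tau+1)$-connected graphs.

## IV. Topology-Hiding Solver for System of Linear Equations

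Suppose node $i$ holds the rows $(A_i,b_i)$ of a system $Ax=b$. Assume that $A^TA$ is invertible and that the entries of $A_i^TA_i$ and $A_i^Tb_i$ lie in a known bounded interval. Following [1], the nodes shift these entries by a public constant and average them one at a time. This gives
$$X=\frac1m\sum_iA_i^TA_i,\qquad Y=\frac1m\sum_iA_i^Tb_i ,$$
and the least squares solution is $x^*=X^{-1}Y$. No node needs to know $m$. By Theorem 2, the adversary learns $X$ and $Y$ and nothing further about the data or the graph.

As in [1], the pair $(X,Y)$ reveals more than $x^*$. For data of finite precision, this too can be avoided.

**Theorem 4.** *Let the inputs range over a finite set, and let $\Phi$ be any function of the graph and the inputs. Then $\Phi$ can be computed exactly in $O(MT)$ rounds, with perfect hiding under the hypotheses of Theorem 2(1) and $\varepsilon$-hiding under those of Theorem 2(2). Here $\Phi$ replaces the average in Definition 1.*

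Taking $\Phi=x^*$ gives a solver that reveals only the solution.

## V. An Example

Let $\tau=1$ and $\mathcal A=\{1\}$, and consider the rings
$$1\to2\to3\to4\to5\to1\qquad\text{and}\qquad1\to2\to4\to3\to5\to1 .$$
Node 1 has the same neighbors in both. In TITAN with list length $k=5$, it first sees identifier 4 in the second flooding round on one ring, and in the third on the other.

Now let $\mathcal F$ consist of all 24 directed rings on these nodes, and run Walk-Sum with $v=1$. The link $(5,1)$ lies on six rings, so node 1 receives twelve route messages on either network. By Lemma 5 below, these messages, its keys and its masks are uniform subject to the single equation $\mathrm{out}=\bar x$. This equation is the same on both networks.

## VI. Analysis and Proofs

### A. Convergence Analysis

**Lemma 2.** *Let $i\in\mathcal V$ and $c\in\mathcal C_v$ with $c_i=s_i$. For arbitrary values $\mu_e$,*
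$$\sum_{e\in\mathrm{Out}(i)}f_e(c)\,[d(e)_i=s_i]\,\mu_{e^-}=\sum_{e\in\mathrm{In}(i)}f_e(c)\,\mu_e .\tag{6}$$
*If node $i$ follows (3) and (4), then*
$$\sum_{e\in\mathrm{Out}(i)}f_e(c)\,\mu_e-\sum_{e\in\mathrm{In}(i)}f_e(c)\,\mu_e=y_{i,c}+t_{i,c}.\tag{7}$$
*Consequently, if $v\in\mathcal V$, then $\mathrm{out}=\sum_{i\in\mathcal V}y_{i,s}$.*

*Proof.* Every step that enters $i$ is $e^-$ for a step $e$ that leaves $i$, and $f_{e^-}(c)=[d(e)_i=s_i]f_e(c)$. If $d(e)_i=s_i$, both steps exist. This proves (6).

Let $e$ be the first step of route $d$ that leaves $i$. The rest of the route visits all of $\mathcal V_d$, so $f_e(c)=1$ means that $c$ and $d$ agree on $\mathcal V_d$. In that case no link of $c$ joins $\mathcal V_d$ to another node, and connectivity gives $c=d$. Hence $f_e(c)=[c=d]$.

Multiply (4) by $f_e(c)$ and sum over $\mathrm{Out}(i)$. The only correction that survives is $z_{i,c}$, so (3) and (6) give (7). Finally, sum (7) over all nodes with $c=s$. The keys cancel, and so do all messages except those on last steps. ∎

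**Lemma 3.** *Suppose $\mathcal V_{\mathbf K}=\mathcal V$ and no input of $\mathrm{Gate}(\mathbf K)$ is $*$. Put $\phi=\sum_i\phi_i$ and $\psi=\sum_i\psi_i$. If $\mathbf K=\mathbf G$, or if all partial sums vanish, then $S_{w,w}=(\phi(w),\psi(w))$ for every $w$, and*
$$\sum_{w}g_w=\phi(0)\sum_iq_i.$$

*Proof.* Summing the definitions of $S_{i,w}$ over $i$ shows that $S_{w,w}$ equals $\sum_iu_{i,w}=(\phi(w),\psi(w))$ minus the partial sums that were not delivered. In either case these contribute nothing. Now apply (5) to $\phi\psi$. ∎

*Proof of Theorem 1.* In Variant S, the gate that feeds entry $\mathbf G$ is routed on $\mathbf G$ and has all inputs $0$. By Lemmas 2 and 3, node $v$ receives $\sigma_v$.

In Variant P, let $L$ be the event that all partial sums in layer (P1) of a trial vanish. By Lemma 1 with $\mathcal A=\emptyset$, the terms $u_{i,w}$ with $i\ne w$ are uniform, so $L$ has some probability $\theta>0$. Every (P1) gate that feeds entry $\mathbf G$ has all inputs $0$. On $L$, so does the (P2) gate, and the trial outputs $\sigma_v$.

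Off $L$, the (P2) gate on $\mathbf G$ contributes $\phi(0)\sum_iq_i$. Here $\sum_iq_i\ne0$ because $p>m$, and $\phi(0)$ is uniform and independent of the other contributions. The output is then uniform. Thus $\sigma_v$ is more likely than any other output by $\theta$, and the strong law of large numbers identifies it almost surely.

With correct labels, the true configuration lies in the set $\mathcal C$ of Algorithm 1. By Lemma 2, recovery returns $\sum_ix_i/m\in[0,a)$. There are at most two layers of gates, each taking $T+1$ rounds, and two layers of Walk-Sum, each taking at most $2MT+1$ rounds. ∎

### B. Privacy Analysis

**Lemma 4.** *If $c_i=s_i$ for all $i\in\mathcal H$, then $\mathcal V_c=\mathcal V$, and the two graphs differ only in links with both ends in $\mathcal A$.*

*Proof.* Every corrupted node has at least $\tau+1$ neighbors, and hence an honest one. So $\mathcal V\subseteq\mathcal V_c$. In the graph of $c$, all neighbors of $\mathcal H$ lie in $\mathcal V$. If $\mathcal V_c\setminus\mathcal V$ were nonempty, $\mathcal A$ would separate it from $\mathcal H$, contrary to admissibility. Any link with an honest end is recorded in that end's state. ∎

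The next lemma is the main step. Write $Y_c=\sum_{i\in\mathcal H}y_{i,c}$.

**Lemma 5.** *Fix the corrupted nodes' tables and the total $\sum_iy_{i,s}$. Suppose the honest tables are chosen so that the sums $Y_c$, over all rivals $c$, are independent and uniform. Then the distribution of the view in Walk-Sum depends only on the corrupted nodes' states and tables and, if $v\in\mathcal A$, on the total.*

*Proof.* First fix all tables.

*Step 1: the whole execution.* Let $\omega$ list all keys, all messages and the corrupted nodes' masks. Let $\Omega$ be the set of such lists in which

- every corrupted node obeys (3) and (4), and
- every honest node $i$ obeys (7) for each $c\in\mathcal C_v$ with $c_i=s_i$.

By Lemma 2, the protocol is an affine map from keys and masks into $\Omega$. This map is onto. Given $\omega\in\Omega$, let each honest node $i$ use the masks
$$\nu_e=\mu_e-[d(e)_i=s_i]\,\mu_{e^-}.$$
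By (6) and (7), $z_{i,c}=0$ whenever $c_i=s_i$, so (4) reproduces $\omega$ round by round. By Remark 1, $\omega$ is uniform on $\Omega$.

*Step 2: the adversary's part.* Let $\omega_{\mathcal A}$ list the keys on links that touch $\mathcal A$, the corrupted nodes' masks, and the messages from $\mathcal H$ to $\mathcal A\cup\{\star\}$. The messages sent by $\mathcal A$ are affine functions of $\omega_{\mathcal A}$.

Let $\mathcal D$ be the set of $c\in\mathcal C_v$ that agree with $s$ on $\mathcal H$. For $c\in\mathcal D$, summing (7) over $\mathcal H$ gives
$$R_c(\omega_{\mathcal A}):=\sum_{e:\,\mathcal H\to\mathcal A\cup\{\star\}}f_e(c)\mu_e-\sum_{e:\,\mathcal A\to\mathcal H}f_e(c)\mu_e+\sum_{i\in\mathcal A}t_{i,c}=Y_c .\tag{8}$$

Conversely, every solution of (8) extends to a point of $\Omega$. Set all messages between honest nodes to zero. For each $c\in\mathcal C_v$, equation (7) then prescribes $t_{i,c}$ at the honest nodes with $c_i=s_i$. If $c\notin\mathcal D$, some honest node is unconstrained. If $c\in\mathcal D$, equation (8) is exactly the sum condition of Lemma 1. In both cases, suitable keys for $c$ exist.

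Hence $\omega_{\mathcal A}$ is uniform on the solutions of (8).

*Step 3: averaging over the rivals' entries.* If $v\notin\mathcal V$, then $\mathcal D$ is empty by Lemma 4, and $\omega_{\mathcal A}$ is uniform.

Otherwise $\mathcal D$ consists of $s$ and the rivals. The protocol can be run with any honest tables, so (8) is solvable for every right-hand side. The affine map $(R_c)_{c\in\mathcal D}$ is therefore onto. By Remark 1, averaging over the rivals' uniform sums $Y_c$ leaves $\omega_{\mathcal A}$ uniform subject only to $R_s=Y_s$.

Summing (7) over $\mathcal A$ shows that $R_s=\mathrm{out}-\sum_{i\in\mathcal A}y_{i,s}$ identically. The one remaining constraint is thus
$$\mathrm{out}=\sum_iy_{i,s}.$$
If $v\in\mathcal A$, then $\mathrm{out}$ is a function of $\omega_{\mathcal A}$ determined by the corrupted nodes' states and tables. If $v\in\mathcal H$, it is a nonempty sum of coordinates that the adversary does not see. The visible coordinates are then uniform, just as when $v\notin\mathcal V$.

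In all cases, the index set of the visible coordinates depends only on the corrupted nodes' neighbor sets. ∎

The *extended view* of a gate consists of the corrupted nodes' random choices, the keys on links that touch $\mathcal A$, and all partial sums of honest nodes. It determines the actual view.

**Lemma 6.** *Fix the inputs of $\mathrm{Gate}(\mathbf K)$.*

1. *If $\mathcal V_{\mathbf K}=\mathcal V$, or if some honest input is $*$, then the honest partial sums are uniform and independent of the rest of the extended view.*
2. *Suppose $\mathcal V_{\mathbf K}=\mathcal V$ and no honest input is $*$. Put*
$$\pi(w)=\prod_{j\in\mathcal A}(1-w/j),\qquad\gamma=\sum_{w\in\mathcal H}\lambda_w\pi(w)S^{(2)}_{w,w}.$$
*Given the extended view and a nonzero value of $\gamma$, the sum $\sum_{w\in\mathcal H}g_w$ is uniform.*
3. *In part 2, if $\mathbf K=\mathbf G$ and no input is $*$, then $\gamma=\sum_iq_i$. If some corrupted input is $*$, then $\gamma$ is uniform.*

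*Proof.* (1) By Lemma 1, for each $w$ the terms $(u_{i,w})_{i\in\mathcal H}$ are uniform given their sum, independently over $w$. If an honest input is $*$, these sums are also independent and uniform.

Otherwise every $w$ lies in $\mathcal H\cup\mathcal A$. For $w\in\mathcal H$, omitting $u_{w,w}$ leaves uniform terms. For $w\in\mathcal A$, the sums are jointly uniform, because an honest node's polynomials take independent uniform values at any $\tau$ nonzero points.

In both cases, the honest terms $u_{i,w}$ with $i\ne w$ are uniform given the corrupted nodes' choices and keys. Each partial sum is its node's term plus terms from deeper in the tree. This triangular change of variables preserves uniformity.

(2) Fix $h\in\mathcal H$ and $\xi\in\mathbb F$, and add $\xi\pi$ to $\phi_h$. For each honest $w\ne h$, shift the first coordinates of the keys for $w$ along an undirected path from $h$ to $w$ inside $\mathcal H$. Choose the shifts so that the change $\xi\pi(w)$ moves from $u_{h,w}$ to $u_{w,w}$. For $w\in\mathcal A$ nothing changes, since $\pi(w)=0$.

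This transformation preserves the distribution of the randomness, the extended view and $\gamma$. It adds $\xi\gamma$ to $\sum_{w\in\mathcal H}g_w$. Since $\xi$ is arbitrary, the claim follows.

(3) The first claim follows from Lemma 3 and from (5) applied to $\pi\psi$. If some input is $*$, then all terms $u_{i,w}$ are jointly uniform, by Lemma 1 with $\mathcal A=\emptyset$. The values $S_{w,w}$ are then independent and uniform, and $\lambda_w\pi(w)\ne0$ for every honest $w$. ∎

*Proof of Theorem 2.* Condition on the whole labelling step. There are at least $\tau+1$ honest nodes, so their labels determine $P$ and hence the graph. The recovery step therefore has no rivals. By Lemma 5, the distribution of its view depends only on $\bar x$ and the corrupted nodes' neighbor sets, labels and inputs. The same holds for each further recovery with fresh randomness.

The labelling step does not use the inputs, so this proves the second claim of part 2. If $\tau=1$, Lemma 4 shows that there are no rivals even without labels. With Lemma 2, this proves part 3.

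It remains to treat the labelling step. Given the corrupted nodes' polynomials $P_i$, their labels $(\sigma_v)_{v\in\mathcal A}$ are uniform. Given all the $P_i$, the trials are independent. It therefore suffices to prove the following.

> (†) Given all the $P_i$, the distribution of the view in a trial for $v$ depends only on the corrupted nodes' neighbor sets and polynomials and, if $v\in\mathcal A$, on $\sigma_v$.

Let $\mathsf{Ext}$ list the extended views of all gates in the trial. The gates use independent randomness, and their inputs are either fixed or determined by earlier extended views. They are therefore independent given $\mathsf{Ext}$. Each gate feeds exactly one entry, and $\mathsf{Ext}$ determines the corrupted nodes' tables.

*Variant P.* By Lemma 6(1), the distribution of $\mathsf{Ext}$ depends only on the corrupted nodes' neighbor sets. The event $L$ is determined by $\mathsf{Ext}$ and these sets.

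Condition on $\mathsf{Ext}$. Each rival $\mathbf K'$ is fed by the (P1) gate of the pair $(\mathbf G,\mathbf K')$, for which $\gamma=1$. By Lemma 6(2), the rivals' sums $Y_{\mathbf K'}$ are uniform, independent of each other, and independent of the total in entry $\mathbf G$.

On $L$, that total is $\sigma_v$. Off $L$, it is uniform, by Lemma 6(2) and 6(3) applied to the (P2) gate on $\mathbf G$. Lemma 5 now gives (†), which proves part 1.

*Variant S.* For each $\mathbf K$, either some honest input is $*$ or, by Lemma 4, $\mathcal V_{\mathbf K}=\mathcal V$. By Lemma 6(1), all gate messages from $\mathcal H$ to $\mathcal A$ are uniform. Which of these messages are sent depends only on the corrupted nodes' neighbor sets. The total in entry $\mathbf G$ is $\sigma_v$ whenever $v\in\mathcal V$.

By Lemma 4, there are fewer than $2^{\tau(\tau-1)}$ rivals. In the gate of a rival, no honest input is $*$ and some corrupted input is. So $\gamma=0$ with probability $1/|\mathbb F|$.

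For the analysis, modify the execution as follows. Whenever a rival has $\gamma=0$, add a fresh uniform element to one honest node's entry for that rival. Given $\mathsf{Ext}$, the rivals' sums are now independent and uniform, so Lemma 5 gives (†) for the modified execution.

Over all $M$ trials, the two executions differ with probability at most
$$M2^{\tau(\tau-1)}/|\mathbb F|\le\varepsilon/2 .$$
The triangle inequality proves part 2. ∎

*Proof of Theorem 4.* Enlarge $p$ so that the inputs and the values of $\Phi$ are encoded in $\mathbb F_p$. Run $M$ further copies of the labelling step in parallel. In copy $j$, replace the term $[i=v]\,\mathrm{ind}(\mathbf K)$ by $[i=j]\,x_i$. In Variant S, use $\varepsilon/(M+1)$ in place of $\varepsilon$.

The preceding analysis applies to each copy. A configuration now carries $M+1$ polynomials, whose constant terms encode the graph and the inputs. The honest labels determine all of them, so there are no rivals.

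In recovery, use $\Gamma=\mathbb F_p$. The receiver enters the value of $\Phi$ encoded by each configuration, or $0$ if the encoding is invalid. All other nodes enter $0$. Lemmas 2 and 5 complete the proof. ∎

### C. Necessity Analysis

We use the standard cut-and-paste property [14], [15]. The symbol $\perp$ between two distributions means that they are mutually singular.

**Lemma 7.** *Suppose two sides with independent randomness interact through a transcript of finitely many blocks. The first side's program depends on $\alpha\in\{0,1\}$ and the second's on $\beta\in\{0,1\}$. Let $\Pi_{\alpha\beta}$ be the distribution of the transcript. Then $\Pi_{00}\perp\Pi_{11}$ if and only if $\Pi_{01}\perp\Pi_{10}$.*

*Proof.* Given the earlier blocks, the randomness of the two sides remains independent. Each block is therefore drawn from a kernel that depends only on the earlier blocks and its author's parameter. Replacing each kernel by the average of its two versions gives a measure that dominates all four distributions. Their densities have the form $F_\alpha H_\beta$. Both statements then say that $F_0F_1H_0H_1=0$ almost everywhere. ∎

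*Proof of Theorem 3.* (1) Let $\mathcal A$ be the separating set, and take its view as the transcript. Give one node on one side the input $\alpha a/2$, one node on the other side the input $\beta a/2$, and all other nodes $0$. The corrupted nodes learn the average, so $\Pi_{00}\perp\Pi_{11}$. Hence $\Pi_{01}\perp\Pi_{10}$, although these two instances have the same average.

(2) Split the nodes into sets $\mathcal A_1\supseteq\{1,3\}$ and $\mathcal A_2\supseteq\{2,4\}$, each of size at most $\tau$. Start from the complete directed graph and delete all links from $\{1,2\}$ to the other nodes. Form $\mathbf G_{\alpha\beta}$ by restoring the link $(1,3)$ if $\alpha=1$ and the link $(2,4)$ if $\beta=1$.

The graphs $\mathbf G_{01},\mathbf G_{10},\mathbf G_{11}$ are strongly connected, and their undirected versions are complete. Let $\mathcal F$ consist of these three graphs, and consider an exact $\varepsilon$-hiding algorithm on $\mathcal F$.

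Its programs can also be run on $\mathbf G_{00}$. There no directed path leads from node 1 to node 3, so the distribution of node 3's output does not depend on $x_1$. Set all other inputs to $0$. That distribution has at most countably many atoms, so we can fix $x_1$ such that $x_1/m$ is not one of them.

Let the transcript consist of all messages between $\mathcal A_1$ and $\mathcal A_2$, followed by the output of node 3. This output equals $x_1/m$ with probability one on $\mathbf G_{11}$ and with probability zero on $\mathbf G_{00}$. By Lemma 7, $\Pi_{01}\perp\Pi_{10}$.On the three graphs in $\mathcal F$, the output is the same constant, so the transcript is a function of either side's view. The nodes of $\mathcal A_1$ have the same neighbor sets in $\mathbf G_{10}$ and $\mathbf G_{11}$. The nodes of $\mathcal A_2$ have the same neighbor sets in $\mathbf G_{01}$ and $\mathbf G_{11}$. Therefore
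$$1=d_{TV}(\Pi_{10},\Pi_{01})\le d_{TV}(\Pi_{10},\Pi_{11})+d_{TV}(\Pi_{11},\Pi_{01})\le2\varepsilon .\qquad∎$$

*Proof of Corollary 1.* Sufficiency follows from Theorems 1 and 2. If $\kappa\le\tau$, then $m\ge\kappa+2$, so $\mathcal F$ contains a graph with a separating set of size $\kappa$, and Theorem 3(1) applies. If $m\le2\tau$, then $m\ge\tau+2$ forces $m\ge4$, and $\mathcal F$ contains the three graphs of Theorem 3(2). ∎

## VII. Conclusion

We presented ATLAS, an exact finite-time averaging algorithm for directed networks that hides the graph along with the inputs. It needs the connectivity conditions that already govern input privacy, together with an honest majority. We proved that no amount of weak connectivity can replace that majority. We leave open whether communication can be made polynomial in $M$ on the family of all admissible graphs. We also leave open whether, for $\tau\ge2$, the labelling step can be both error-free and perfectly hiding with finitely many bits.
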